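# Accelerated Solution of the Split Feasibility Problem from Normalized CQ Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split feasibility problem: find $x\in C$ with $Ax\in Q$. We assume that $C$ is known, $0\in C$, and a solution lies in a ball of known radius $R$ about $0$. Yang's variable steps, studied by Wang, Xu and Su, use only the unit vector along $A^t(I-P_Q)Ax$. We give a deterministic algorithm that sees $A$ and $Q$ only through these unit vectors. It visits a point of $C$ with $d(Ax,Q)\le\varepsilon$ within $O(\mathcal N+\Lambda\log 2\Lambda)$ evaluations, where
$$\mathcal N=\min_{\theta>0}\Big\{\frac{\theta R}{\varepsilon}+\sum_i\log^+\frac{\sigma_i}{\theta}\Big\},\qquad \Lambda=\log\Big(e+\frac{\|A\|R}{\varepsilon}\Big),$$
and the $\sigma_i$ are the singular values of $A$. In particular, normalized directions suffice for the accelerated bound $O(1+\|A\|R/\varepsilon)$. Arithmetic, including operations with $C$, is not counted. The bound is optimal up to its second term: for every $A$ with at least four rows and $\mathcal N\ge100$, a deterministic method needs $\Omega(\mathcal N)$ projections onto $Q$ in the worst case, even if it knows $A$ and $C$. For general constrained inverse strongly monotone equations in high dimension, no deterministic acceleration is possible.

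**Key Words and Phrases:** Split feasibility problem, CQ algorithm, normalized step, acceleration, singular values, oracle complexity.

**Mathematics Subject Classification:** 47J25, 65K05, 90C25, 68Q25.

## 1. Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets, and let $A\ne0$ be an $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [5] asks for
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$
Put $f=A^t(I-P_Q)A$. Byrne's CQ algorithm [3], $x_{k+1}=P_C(x_k-\tau f(x_k))$, requires $\tau<2/\|A\|^2$. To avoid computing $\|A\|$, Yang [20] used the normalized iteration of Auslender [1],
$$x_{k+1}=P_C\Big(x_k-\varrho_k\frac{f(x_k)}{\|f(x_k)\|}\Big). \tag{1.2}$$
Wang, Xu and Su [19] proved its convergence for every consistent SFP when $\sum\varrho_k=\infty$ and $\sum\varrho_k^2<\infty$. They treated (1.1) as a case of the equation
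$$f(x)=0,\qquad x\in C, \tag{1.3}$$
with $f$ weakly inverse strongly monotone. Recall that $f$ is $1$-inverse strongly monotone ($1$-ism) if $\langle f(x)-f(y),x-y\rangle\ge\|f(x)-f(y)\|^2$ for all $x,y$.

Iteration (1.2) needs no information about $A$ because it discards the length of $f$. We ask how much speed must be given up for this. Throughout our treatment of the SFP, $0\in C$ and (1.1) has a solution $x^*$ with $\|x^*\|\le R$. A point $x\in C$ with $d(Ax,Q)\le\varepsilon$ is an *$\varepsilon$-solution*.

The usual analysis of (1.2), with tuned steps, gives an $\varepsilon$-solution after $O(\|A\|^2R^2/\varepsilon^2)$ iterations. Other analyses of normalized gradients [17] and the self-adaptive steps of [11] are likewise unaccelerated. Accelerated methods need $O(\|A\|R/\varepsilon)$ iterations [15], and some do not require $\|A\|$ [7, 9], but they use function values or gradient lengths.

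We show that almost nothing need be given up. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and define
$$\Phi(\theta)=\sum_i\log^+\frac{\sigma_i}{\theta},\qquad \mathcal N=\min_{\theta>0}\Big\{\frac{\theta R}{\varepsilon}+\Phi(\theta)\Big\},\qquad \Lambda=\log\Big(e+\frac{\|A\|R}{\varepsilon}\Big).$$
Our main result, Theorem 3.4, gives a deterministic method whose only inputs are $C$ and $R$ and whose only oracle is $f/\|f\|$. One of its first $O(\mathcal N+\Lambda\log2\Lambda)$ query points is an $\varepsilon$-solution. With $\kappa=\|A\|R/\varepsilon$, we have
$$\mathcal N\le\kappa\ \text{ always},\qquad \mathcal N\le(1+s)\kappa^{1/(1+s)}\ \text{ if }\sigma_i\le\|A\|i^{-s},\qquad \mathcal N\le k+k\log^+\frac{\kappa}{k}\ \text{ if rank}\,A=k.$$
Thus the method is accelerated, and it exploits the decay of the spectrum without ever observing a product with $A$.

Two lower bounds for deterministic methods put this in context. By Theorem 4.3, if $m\ge4$ and $\mathcal N\ge100$, then knowing $A$ and calling $P_Q$ directly cannot reduce the worst-case count below $\mathcal N/2000$. So the method is optimal up to an absolute factor when, in addition, $\mathcal N\ge\Lambda\log2\Lambda$. By Proposition 4.1, for a general $1$-ism equation (1.3) in high dimension, (1.2) is already optimal up to a constant. Acceleration therefore has to use structure that the passage from (1.1) to (1.3) discards.

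The closest spectral result known to us is due to Karmarkar, O'Carroll and Sidford [6, Theorem 1.5]. They bound the number of matrix-vector products for Euclidean bilinear games by Schatten norms, with direct access to $A$ and $A^t$ and an explicitly known composite term. Bounds of the form $n\log(1+K/n)$ for convex minimization with values and gradients appear in [21]. We know of no earlier bound of either kind for an accelerated method that uses directions alone.

Our algorithm borrows the center of gravity from [8, 16], the coupling of a center with a current best point from [2, 7], and the multiplicative adjustment of a coupling parameter from [4]. The additional idea is a scale-invariant reweighting that accounts for descent steps whose gain cannot be observed.

Section 2 collects the tools. Section 3 contains the algorithm and its analysis, and Section 4 the lower bounds. All constants in $O(\cdot)$ are absolute.

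## 2. Preliminaries

Write $r(x)=(I-P_Q)Ax$ and $D(x)=d(Ax,Q)^2$, so that $f=A^tr$.

**Lemma 2.1.** *For all $x,y\in\mathbb R^n$,*
$$D(y)\ge D(x)+2\langle f(x),y-x\rangle+\|r(y)-r(x)\|^2, \tag{2.1}$$
$$\|r(y)-r(x)\|^2\le\langle f(y)-f(x),y-x\rangle,\qquad \langle f(x),x-x^*\rangle\ge\tfrac12D(x),\qquad \|r(x)\|^2\le D(x). \tag{2.2}$$

*Proof.* Expand $\|r(y)\|^2$ around $r(x)$ and use $\langle r(x),P_QAy-P_QAx\rangle\le0$. This gives (2.1). For (2.2), symmetrize (2.1), and then put $x^*$ in place of either variable. □

**Lemma 2.2.** [12, Section 5] *Let $X$ be a real random variable with log-concave density, mean $0$ and variance $1$. Then its density is at most $1$, $\mathbb P(X\ge0)\ge1/e$, and $\mathbb P(|X|>t)\le e^{1-t}$.*

In particular, $\mathbb P(X\le t)>3/4$ with $t\ge0$ implies $t>1/10$. Also $\mathbb Ee^{|X|/4}\le\frac43e^{1/4}<2$.

Fix $\eta>0$, and let $\gamma$ be the Gaussian measure $N(0,\eta^2I)$ on $\mathbb R^n$. We use Šidák's inequality [18]: the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

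**Lemma 2.3.** *For finitely many vectors $g_k$,*
$$\gamma\{\xi:|\langle g_k,\xi\rangle|\le1\text{ for all }k\}\ge\det\Big(I+2\eta^2\sum_k g_kg_k^t\Big)^{-3/2}.$$

*Proof.* We may take $\eta=1$. Put $H=I+2\sum g_kg_k^t$ and $v_k=g_k^tH^{-1}g_k\le\frac12$. Comparing densities gives $\gamma\ge(\det H)^{-1/2}N(0,H^{-1})$. By the inequalities of Šidák and Chebyshev, $N(0,H^{-1})$ gives our set mass at least $\prod(1-v_k)\ge e^{-2\sum v_k}$. Finally, $2\sum v_k=\operatorname{tr}(I-H^{-1})\le\log\det H$. □

**Lemma 2.4.** (i) *If $X\succeq0$, then $\log\det(I+A^tXA)\le2\Phi(\theta)+\log\det(I+\theta^2X)$.*

(ii) *Suppose $a_k=\lambda_ka_{k'}+e_k$ for some $k'<k$, or $a_k=e_k$ and $\lambda_k=0$. Then*
$$\log\det\Big(I+\sum_k a_ka_k^t\Big)\le\sum_k\log\big(1+(|\lambda_k|+\|e_k\|)^2\big).$$

*Proof.* (i) Let $G$ be obtained from $AA^t/\theta^2$ by raising all eigenvalues below $1$ to $1$. Then $AA^t\preceq\theta^2G$ and $I\preceq G$. Hence $\det(I+A^tXA)\le\det(I+\theta^2G^{1/2}XG^{1/2})\le\det G\,\det(I+\theta^2X)$.

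(ii) Let $H=I+\sum_{i<k}a_ia_i^t$. Adding $a_ka_k^t$ multiplies $\det H$ by $1+\|H^{-1/2}a_k\|^2$. Now use $\|H^{-1/2}a_{k'}\|\le1$ and $H\succeq I$. □

We need a center of gravity that stays in $C$, even when $C$ has empty interior. Let $\sigma_C$ be the support function of $C$.

**Definition 2.5.** A *weight* is a function $W=e^{\ell}1_P$, where $\ell$ is affine and $P$ is a polyhedron whose interior meets $C$. Its *mass* is
$$Z(W)=\min_{a\in\mathbb R^n}\int e^{\sigma_C(a)-\langle a,y\rangle}W(y)\,d\gamma(y).$$
For the minimizing $a$, let $\pi_W$ be the log-concave probability measure proportional to $e^{-\langle a,y\rangle}W\,d\gamma$. Its mean $z_W$ is the *center* of $W$.

**Lemma 2.6.** *Let $W,W'$ be weights.*

(i) *The minimizer $a$ exists and is unique, $z_W\in C$, and $\sigma_C(a)=\langle a,z_W\rangle$.*

(ii) *If $W'=\varphi W$, then $Z(W')\le Z(W)\int\varphi\,d\pi_W$.*

(iii) *If $W\ge e^\ell W'$ with $\ell$ affine, then $Z(W)\ge e^{\ell(z_{W'})}Z(W')$.*

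(iv) *If $E=-E$ and $W>0$ on $x^*+E$, where $0\in E$, then $Z(W)\ge W(x^*)e^{-R^2/(2\eta^2)}\gamma(E)$.*

*Proof.* (i) The logarithm of the integral is proper, lower semicontinuous and strictly convex in $a$. It is coercive because $\sigma_C(a)\ge\langle a,c\rangle$ for a point $c\in C\cap\operatorname{int}P$. The optimality condition is $z_W\in\partial\sigma_C(a)$.

(ii) Use the minimizer for $W$ as a trial vector for $W'$.

(iii) Let $a,a'$ be the two minimizers. Then
$$Z(W)\ge Z(W')\int \exp\big(\ell(y)+\sigma_C(a)-\langle a,y\rangle-\sigma_C(a')+\langle a',y\rangle\big)\,d\pi_{W'}(y).$$
Apply Jensen's inequality and (i).

(iv) Use $\sigma_C(a)\ge\langle a,x^*\rangle$, restrict the integral to $x^*+E$, and substitute $y=x^*+\xi$. By symmetry, the $\gamma$-integral over $E$ of the exponential of a linear function is at least $\gamma(E)$. □

## 3. The iterative algorithm and its convergence analysis

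Set $\Gamma=e^{12}$.

**Algorithm 3.1.** Choose $\eta>0$. Put $x_1=0$, $W_1=1$ and $\beta_1=\Gamma/2$.

*Step 1.* Let $Z_k,\pi_k,z_k$ be the mass, measure and center of $W_k$. Put
$$\tau_k=\min\{\tfrac12,\beta_kZ_k\},\qquad w_k=x_k+\tau_k(z_k-x_k).$$
If $f(w_k)=0$, stop. Otherwise obtain $u_k=f(w_k)/\|f(w_k)\|$, and put
$$H_k=\big\{y:\langle u_k,y\rangle\le\max(\langle u_k,x_k\rangle,\langle u_k,z_k\rangle)\big\}.$$

*Step 2.* If $\pi_k(H_k)\le3/4$, make a *null step*:
$$x_{k+1}=x_k,\qquad \beta_{k+1}=\beta_k,\qquad W_{k+1}=1_{H_k}W_k.$$
Otherwise make a *serious step*:
$$x_{k+1}=w_k,\qquad \beta_{k+1}=\frac{\Gamma\tau_k}{Z_k},\qquad W_{k+1}=\tfrac12e^{\ell_k}W_k,\qquad \ell_k(y)=\frac{\langle u_k,z_k-y\rangle}{80\langle u_k,x_k-z_k\rangle}.$$
Return to Step 1.

**Remark 3.2.** The algorithm is well defined. At a serious step, Lemma 2.2 shows that $\langle u_k,x_k-z_k\rangle$ exceeds one tenth of the standard deviation of $\langle u_k,\cdot\rangle$ under $\pi_k$. Consequently
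$$\int e^{\ell_k}d\pi_k\le2,\qquad \int e^{2\ell_k}d\pi_k\le2. \tag{3.1}$$
At a null step, put $s_k=\langle f(w_k),z_k-x_k\rangle$. By (2.2) and $\tau_k\le\frac12$,
$$m_k:=\max\big(\langle f(w_k),x_k-x^*\rangle,\langle f(w_k),z_k-x^*\rangle\big)\ge\tfrac12\big(D(w_k)+s_k^+\big)>0. \tag{3.2}$$
Thus $x^*$ is interior to every half-space used, and each $W_k$ is a weight. All $w_k$ lie in $C$. Since $0\in C$, we have $Z_1=1$ and $z_1=w_1=0$.

**Theorem 3.3.** *Let $0<\eta\le R$ and $0<\theta\le\|A\|$. If none of the points $w_1,\dots,w_T$ of Algorithm 3.1 is an $\varepsilon$-solution, then*
$$T=O\Big(\frac{R^2}{\eta^2}+\frac{\eta^2\theta^2}{\varepsilon^2}+\Phi(\theta)+\Lambda\log\Big(2+\frac{\eta\theta}{\varepsilon}\Big)\Big).$$

*Proof.* Put $\mu=2\eta^2\theta^2$, $M=\mu/\varepsilon^2$, $L=\log(1/Z_{T+1})$ and $q=\sqrt3/2$.

**Counting steps.** By Lemma 2.6(ii) and (3.1), $Z_k$ never increases, and a null step multiplies it by at most $q^2$. Hence there are at most $4L$ null steps.

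Call a serious step *long* if $\tau_k=\frac12$ and *short* otherwise. By induction, $\beta_kZ_k\le\Gamma/2$. So a long step does not decrease $\beta_k$, while a short one multiplies it by $\Gamma$. There are therefore at most $L/12$ short steps. If $S_{\rm long}$ is the number of long steps, then
$$T\le5L+S_{\rm long}. \tag{3.3}$$

**Serious steps.** Let there be $S$ serious steps. Let $D_j,r_j$ be the values of $D,r$ at the point accepted in the $j$-th one, and let $D_0,r_0$ be their values at $0$. All $D_j$ exceed $\varepsilon^2$, and $D_0\le\|A\|^2R^2$. If the $j$-th serious step occurs at time $s$, define
$$P_j=\langle f(w_s),x_s-z_s\rangle>0,\quad \delta_j=\tau_sP_j,\quad \chi_j=\frac{D_j}{P_j},\quad \omega_j=\min\Big\{\frac{\delta_j}{D_j},1\Big\},\quad \iota_j=\frac{\mu\omega_j}{D_j}.$$
Inequality (2.1) gives
$$D_{j-1}\ge D_j+2\delta_j+\|r_{j-1}-r_j\|^2. \tag{3.4}$$
In particular, $1/D_j-1/D_{j-1}\ge2\omega_j/(3D_j)$. Telescoping yields
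$$\sum_j\iota_j\le\tfrac32M,\qquad \sum_j\frac{\mu\|r_{j-1}-r_j\|^2}{D_{j-1}^2}\le M,\qquad \sum_j\log\Big(1+\frac{2\delta_j}{D_j}\Big)\le2\Lambda. \tag{3.5}$$
Since $\tau_s=\chi_j\delta_j/D_j$ and $\tau_s\le\frac12$, we also have
$$\mu\tau_s/D_j\le(1+\chi_j)\iota_j. \tag{3.6}$$

By (2.2), $\langle f(w_s),z_s-x^*\rangle\ge D_j/2-P_j$. Hence $\log2-\ell_s(x^*)\le1-\chi_j/160$. So a step with a small certified gain $P_j$ greatly raises the weight of $x^*$.

Apply Lemma 2.6(iv) to
$$E=\{\xi:|\langle f(w_k),\xi\rangle|\le m_k\text{ for all null steps }k\},$$
and then apply Lemmas 2.3 and 2.4(i). We obtain
$$L\le\frac{R^2}{2\eta^2}+3\Phi(\theta)+\sum_{j=1}^S\Big(1-\frac{\chi_j}{160}\Big)+\frac32\log\det\Big(I+\sum_{k\text{ null}}b_kb_k^t\Big),\qquad b_k=\frac{\sqrt\mu\,r(w_k)}{m_k}. \tag{3.7}$$

**Null steps.** Let *epoch* $j$ consist of the null steps after the $j$-th serious step and before the next one. Number the steps of each epoch by $i=0,1,\dots$. For a null step $k$, put
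$$v_k=\langle f(x_k),x_k-w_k\rangle^+.$$
This bounds the descent that may have been missed. We show that it is controlled by the last certified descent.

Let $j\ge1$, let $s$ be the time of the $j$-th serious step, and put $\zeta=Z_k/Z_s\le q^{2i}$. The weight $\frac12e^{2\ell_s}W_s$ dominates $e^{\ell_s}W_k$. By (3.1) its mass is at most $Z_s$. Lemma 2.6(iii) therefore gives $\ell_s(z_k)\le\log(1/\zeta)$. As $x_k=w_s$, it follows that
$$\langle f(x_k),x_k-z_k\rangle\le P_j\big(1+80\log(1/\zeta)\big).$$
Moreover $\tau_k\le\Gamma\tau_s\zeta$, and $\sqrt\zeta\,(1+80\log(1/\zeta))\le60$. Thus
$$\tau_k\le\Gamma\tau_sq^{2i},\qquad v_k\le60\Gamma\delta_jq^i. \tag{3.8}$$
Call the step *exceptional* if $60\Gamma\delta_jq^i>D_j/4$, and *regular* otherwise. Epoch $j$ has $O(\log(1+2\delta_j/D_j))$ exceptional steps. The sum of $v_k$ over its regular steps is $O(\omega_jD_j)$, being bounded by a geometric series.

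In epoch $0$, use $\ell(y)=-\langle u_1,y\rangle/\eta-\frac12$. The weight $e^\ell$ has mass at most $1$ and dominates $e^\ell W_k$. Hence $-\langle u_1,z_k\rangle\le\eta(\frac12+\log(1/Z_k))$. Since $\eta\|f(0)\|\le\|A\|^2R^2$, we get
$$\tau_k\le\Gamma q^{2i},\qquad v_k\le\Gamma\|A\|^2R^2q^i.$$
Recall that $\mu\le2\|A\|^2R^2$ and $D_0>\varepsilon^2$. We can thus declare the first $O(\Lambda)$ steps of epoch $0$ exceptional in such a way that the remaining, regular, steps satisfy
$$v_k\le D_0/4,\qquad \sum_k\Big(\sqrt{\mu\tau_k/D_0}+\mu v_k/D_0^2\Big)\le1. \tag{3.9}$$
By (3.5), there are $O(\Lambda)$ exceptional steps in all.

**The determinant.** We enlarge the determinant in (3.7) by adding the vectors $c_j=30\sqrt\mu\,r_j/D_j$. We then use Lemma 2.4(ii), listing $c_S,\dots,c_0$ first and the $b_k$ afterwards.

We have $\|c_S\|^2\le900M$ and
$$c_{j-1}=\frac{D_j}{D_{j-1}}c_j+30\sqrt\mu\,\frac{r_{j-1}-r_j}{D_{j-1}}.$$
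Since $\log(1+(1+t)^2)\le\log3+t^2$, (3.5) shows that the $c_j$ contribute at most $S\log3+O(M)$.

For an exceptional step, (3.2) and $D(w_k)>\varepsilon^2$ give $\|b_k\|^2\le4M$. These steps contribute $O(\Lambda\log(1+4M))$.

For a regular step in epoch $j$, (2.1) and (2.2) give
$$D(w_k)\ge D_j-2v_k\ge D_j/2,\qquad \|r(w_k)-r_j\|^2\le\tau_ks_k^++v_k.$$
So $m_k\ge D_j/4+s_k^+/2$, and $b_k=\lambda_kc_j+e_k$ with
$$0\le\lambda_k\le\frac4{30},\qquad \|e_k\|^2\le\frac{2\mu\tau_k}{D_j}+\frac{16\mu v_k}{D_j^2}.$$
Using $\log(1+t)\le\min(t,\sqrt t)$, the contribution of this step is at most
$$\frac1{24}+2\sqrt{\frac{\mu\tau_k}{D_j}}+\frac{32\mu v_k}{D_j^2}.$$
The first terms sum to at most $L/6$. In epoch $0$ the other terms sum to $O(1)$, by (3.9). In epoch $j\ge1$, by (3.6) and (3.8), they sum to
$$O\Big(\sqrt{(1+\chi_j)\iota_j}+\iota_j\Big)\le\frac{1+\chi_j}{480}+O(\iota_j).$$

**Conclusion.** Insert these estimates in (3.7) and use (3.5):
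$$L\le\frac{R^2}{2\eta^2}+3\Phi(\theta)+\frac L4+\sum_{j=1}^S\Big(3-\frac{\chi_j}{320}\Big)+O\big(M+\Lambda\log(2+M)\big).$$
Short steps contribute at most $L/4$ to the sum. A long step with $\chi_j\ge1280$ contributes at most $-1$. Any other long step has $2\delta_j/D_j=1/\chi_j>1/1280$, so by (3.5) there are $O(\Lambda)$ of them. Hence
$$\frac L2+S_{\rm long}\le\frac{R^2}{2\eta^2}+3\Phi(\theta)+O\big(M+\Lambda\log(2+M)\big),$$
and (3.3) completes the proof. □

**Theorem 3.4.** *There is an absolute integer $c$ with the following property. For $N=1,2,4,\dots$ in turn, run Algorithm 3.1 afresh for $cN$ steps with $\eta=R/\sqrt N$. If (1.1) has a solution of norm at most $R$, then for every $\varepsilon>0$ one of the first $O(\mathcal N+\Lambda\log2\Lambda)$ query points is an $\varepsilon$-solution. In particular, this number is $O(1+\|A\|R/\varepsilon)$.*

*Proof.* Let $\theta\le\|A\|$ attain the minimum defining $\mathcal N$, and let $N\ge\mathcal N+\Lambda\log2\Lambda$. Then $R^2/\eta^2=N$, $\Phi(\theta)\le\mathcal N$, and $\eta^2\theta^2/\varepsilon^2\le\mathcal N^2/N\le\mathcal N$. Also
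$$\Lambda\log(2+\mathcal N)\le\Lambda\log2\Lambda+\mathcal N.$$
By Theorem 3.3, this run meets an $\varepsilon$-solution within $cN$ steps if $c$ is large enough. The costs of the runs form a geometric series. For the last claim, take $\theta=\|A\|$ in the definition of $\mathcal N$. □

**Corollary 3.5.** *Let $F(x)=h(Ax)$, where $h$ is convex with $1$-Lipschitz gradient. Suppose that $F$ has a global minimizer $x^*\in C$ with $\|x^*\|\le R$. Given only $\nabla F/\|\nabla F\|$, the method of Theorem 3.4 visits a point with $F-F(x^*)\le\varepsilon^2/2$ within the same number of evaluations.*

*Proof.* Put $D=2(F-F(x^*))$, $r(x)=\nabla h(Ax)-\nabla h(Ax^*)$ and $f=\nabla F=A^tr$. Then (2.1) is the standard inequality for smooth convex functions, and it implies (2.2). Also $D(0)\le\|A\|^2R^2$ and $\|f(0)\|\le\|A\|^2R$. The proofs use no other property of $f$, $r$ or $D$. □

## 4. Lower bounds

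The notation introduced in the proofs of this section is local to them. Both results use the resisting-oracle method of [14].

When $C=\mathbb R^n$, Halpern's iteration solves a $1$-ism equation with residual $O(R/N)$ [10]. A single linear constraint removes this acceleration.

**Proposition 4.1.** *Let $f$ be $1$-ism with a zero in $C$ of norm at most $R$. Then (1.2), with $x_1=0$ and $\varrho_k=R/\sqrt N$, gives $\min_{k\le N}\|f(x_k)\|\le R/\sqrt N$.*

*Conversely, let $n\ge3N+1$ and $C=\mathbb R^{n-1}\times\{0\}$. For every deterministic method evaluating $f$, there is an affine $f$ of this class such that $\|f\|\ge R/(8\sqrt N)$ at each of the first $N$ query points that lies in $C$.*

*Proof.* For the first claim, sum the inequalities
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\varrho_k\|f(x_k)\|+\varrho_k^2.$$

For the second, put $d=2N$ and scale so that $R=\sqrt d$. Let $q=(1-1/d)^{1/2}$. For orthonormal $e_1,\dots,e_d\in\mathbb R^{n-1}$, set $x^*=\sum q^ie_i$, $\zeta=N^{-1/2}\sum_{i>N}e_i$, and
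$$T(x,y)=\Big(qe_1+q\sum_{i<d}\langle x,e_i\rangle e_{i+1},\ d^{-1/2}\langle\zeta,x^*-x\rangle\Big).$$
The map $T$ is nonexpansive and fixes $(x^*,0)$, and $\|x^*\|\le R$. So $f=(I-T)/2$ belongs to the class.

Choose each $e_i$ orthogonal to the first $\min(i,N)$ queries. The $k$-th answer then depends only on $e_1,\dots,e_k$, so the choice can be made online. At every query, the last coordinate of $T$ is at least $q^d/\sqrt2\ge1/(2\sqrt2)$. On $C$ this gives $\|f\|\ge1/(4\sqrt2)=R/(8\sqrt N)$. □

For the SFP we must reuse dimensions. The next lemma permits this. Its freezing of nearly tight constraints comes from discrepancy theory [13].

**Lemma 4.2.** *Let $J\ge1$ be an integer. Let $(b_t)$ and $(a_t)$ be finite families in a Euclidean space, with $\sum\|b_t\|^2\le J/256$ and $\sum\|a_t\|^2\le J^2/256$.*

(i) *Suppose that unit vectors $e_j$ and numbers $s_j\in[-2,2]$ are chosen successively for $j\le J$. There are subspaces $E_j$ of codimension at most $4(J-1)$, depending only on earlier choices, with the following property. If $e_j\in E_j$ for all $j$, then the $e_j$ are orthonormal and*
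$$|\langle b_t,e_j\rangle|\le\tfrac1{16},\qquad \Big|\Big\langle b_t,\sum_{i\le j}s_ie_i\Big\rangle\Big|\le\tfrac14.$$

(ii) *Every subspace of dimension at least $4J-3$ contains a unit vector $e$ with $|\langle a_t,e\rangle|\le\frac14$ for all $t$.*

*Proof.* (i) Put $S_t=\langle b_t,\sum_{i<j}s_ie_i\rangle$. Let $E_j$ be the orthogonal complement of the following four families:

- the eigenvectors of $\sum b_tb_t^t$ with eigenvalue above $1/256$;
- $e_1,\dots,e_{j-1}$;
- the vector $\sum S_tb_t$, which is zero for $j=1$;
- the $b_t$ with $|S_t|>1/8$.

The first and third conditions make $\sum S_t^2$ grow by at most $1/64$ per step. So the last family has at most $j-1$ members, and each family spans at most $J-1$ dimensions. A sum $S_t$ changes only when $|S_t|\le1/8$, and then by at most $1/8$.

(ii) Apply (i) inside the subspace to the projections of $a_t/\sqrt J$, with $s_j=1$. Take $e=J^{-1/2}\sum e_j$. □

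**Theorem 4.3.** *Let $m\ge4$ and $\mathcal N\ge100$. There is a subspace $C$, depending on $A,R,\varepsilon$, with the following property. Take any deterministic method that knows $A,C,R,\varepsilon$ and accesses $Q$ only by evaluating $P_Q$. Then there is a polytope $Q$ for which (1.1) has a solution of norm at most $R$, but none of the first $\mathcal N/2000$ query points equals $Ax$ for an $\varepsilon$-solution $x$.*

An evaluation of $f(x)$ is simulated by a query at $Ax$. An output can be counted as one more query.

*Proof.* **Blocks and phases.** Put $K=256$ and $\theta=\varepsilon\mathcal N/(2R)$. Then $\Phi(\theta)\ge\mathcal N/2$. Let $n_b=\sum_{i=0}^b(10\cdot2^i-9)$. We have $n_0=1$, $n_b\le20\cdot2^b$ and $2n_b+b+2\le40\cdot2^b$. Let $B\ge0$ be the largest integer with
$$2^B\le\mathcal N/100,\qquad 2n_B+B+2\le m.$$

A *level* is an integer $l\ge0$ with $k_l:=\#\{i:\sigma_i\ge\theta K^{2l}\}\ge1$. Let $b(l)$ be the largest $b\le B$ with $n_b\le k_l$. We run one phase for each level, in decreasing order of $l$, and answer $2^{b(l)}$ queries in it. Phase lengths are therefore nondecreasing.

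If some phase has $b(l)=B$ and $2^{B+1}>\mathcal N/100$, it alone has more than $\mathcal N/200$ queries. Otherwise the maximality of $b(l)$ and $B$ gives $2^{b(l)}\ge k_l/80$ for all $l$. Since $\Phi(\theta)\le\log(K^2)\sum k_l$, we answer at least $\mathcal N/2000$ queries in either case.

For $b\le b(0)$, let $V_b$ be spanned by the left singular vectors with indices $n_{b-1}<i\le n_b$, where $n_{-1}=0$. Put $V=\bigoplus V_b$. Let $C$ be spanned by the corresponding right singular vectors, so that $A(C)=V$. In $V^\perp$ choose a unit vector $e_0$ and subspaces $U_b$ of dimension $10\cdot2^b-8$, all mutually orthogonal.

For each value $b$ taken by $b(l)$, let $l_b$ be the largest level where it is taken. Define
$$\delta_l=5\varepsilon K^{2l},\qquad \rho_{b,l}=10\varepsilon\,2^{B/2}K^{l+l_b},\qquad \rho'_{b,l}=2^{-B/2}K^{l-l_b}.$$
Thus $\rho_{b,l}\rho'_{b,l}=2\delta_l$. At level $l$ we use the seminorms
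$$|y|=\max_b\rho_{b,l}\max\{\|P_{V_b}y\|,\,2^{-b/2}\|P_{U_b}y\|\},\qquad |y|'=\max_b\rho'_{b,l}\max\{2^{-b/2}\|P_{V_b}y\|,\,\|P_{U_b}y\|\}.$$
The first is the support function of the union $X$ of the balls of radius $\rho_{b,l}$ in $V_b$ and $2^{-b/2}\rho_{b,l}$ in $U_b$. Every $x\in X$ has $|x|'\le2\delta_l$.

**Invariants.** We keep a point $c\in V$ and a vector $v\in e_0+\bigoplus U_b$, initially $c=0$ and $v=e_0$. If the query $p_t$ receives the answer $q_t$, put
$$y_t=p_t-q_t,\qquad \lambda_t=\langle y_t,e_0\rangle,\qquad \alpha_t=\langle y_t,q_t-c\rangle,\qquad \beta_t=-\langle v,q_t\rangle.$$
The last two numbers change with $c$ and $v$.

Fix a phase. Write $b,\delta,\rho,\rho'$ for its parameters, put $J=2^b$, and let a bar denote a value at its start. We maintain, for all answers given so far,
$$\lambda_t\ge0,\qquad \langle y_t,q_s-q_t\rangle\le0, \tag{4.1}$$
$$\alpha_t\ge\delta\lambda_t,\qquad \beta_t\ge\delta, \tag{4.2}$$
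$$\alpha_t\ge|y_t-\lambda_t\bar v|-7\delta\lambda_t,\qquad \beta_t\ge|q_t-\bar c|'-7\delta. \tag{4.3}$$
An answer given $a\ge1$ phases earlier is called *old*. For it we require, inductively,
$$\max\{\delta\lambda_t,|y_t-\lambda_t\bar v|\}\le20^{-a}\bar\alpha_t,\qquad \max\{\delta,|q_t-\bar c|'\}\le20^{-a}\bar\beta_t. \tag{4.4}$$

Each query will cause moves
$$c\leftarrow c+\rho se,\qquad v\leftarrow v-\rho's'e',\qquad |s|,|s'|\le2.$$
Here the vectors $e\in V_b$ used in the phase are orthonormal, and so are the vectors $e'\in U:=U_b\cap\bar v^\perp$. Thus $e,e'\perp v$ when they are chosen, and throughout the phase
$$|c-\bar c|'\le4\delta,\qquad |v-\bar v|\le4\delta. \tag{4.5}$$

**Choosing $e$ and $e'$.** Apply Lemma 4.2 in $V_b$ and in $U$, with $t$ ranging over old answers and with the families
$$\text{in }V_b:\ \ b_t=\frac{\rho P_{V_b}y_t}{\bar\alpha_t},\ \ a_t=\frac{\rho'P_{V_b}(q_t-\bar c)}{\bar\beta_t};\qquad \text{in }U:\ \ b_t=\frac{\rho'P_Uq_t}{\bar\beta_t},\ \ a_t=\frac{\rho P_Uy_t}{\bar\alpha_t}.$$
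We read $0/0$ as $0$. By (4.4), $\|b_t\|\le20^{-a}$ and $\|a_t\|\le20^{-a}\sqrt J$. Each earlier phase has at most $J$ answers, so the hypotheses of the lemma hold.

For earlier answers of the current phase, require also $e\perp y_t,\,q_t-\bar c$ and $e'\perp y_t,\,q_t$. Both spaces have dimension at least $10J-9$. These conditions and part (i) of the lemma leave at least $4J-3$ dimensions, in which we apply part (ii).

Old answers then keep $\alpha_t\ge\frac34\bar\alpha_t$ and $\beta_t\ge\frac34\bar\beta_t$. For earlier answers of the current phase, $\alpha_t$ and $\beta_t$ are unaffected by the move. So (4.2) and (4.3) persist for all earlier answers. Moreover, since $\frac1{20}+\frac1{16}+\frac14<\frac34$, all earlier answers satisfy
$$\alpha_t\ge\delta\lambda_t+\rho\big(|\langle y_t,e\rangle|+|\langle y_t,e'\rangle|\big),\qquad \beta_t\ge\delta+\rho'\big(|\langle q_t-c,e\rangle|+|\langle q_t,e'\rangle|\big). \tag{4.6}$$

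**Answering a query $p$.** Choose the signs of $e,e'$ so that $\langle p-c,e\rangle\le0\le\langle p,e'\rangle$. For $\vartheta\in[0,\pi/2]$ put $\zeta=e\cos\vartheta+e'\sin\vartheta$. Let $G_\vartheta$ be the closed convex set obtained by adding the ray $-\mathbb R_+e_0$ to the convex hull of the earlier $q_t$ and the points
$$z_\vartheta=c+\delta e_0+\rho\zeta,\qquad z_x=c+x-(\langle\bar v,x\rangle+7\delta)e_0\quad(x\in X).$$
We claim that every $z\in G_\vartheta$ satisfies
$$\langle y_t,z-q_t\rangle\le0\ \text{ for all earlier }t,\qquad -\langle v,z\rangle\ge\delta-\rho'\langle\zeta,z-c\rangle,\qquad -\langle v,z\rangle\ge|z-\bar c|'-7\delta. \tag{4.7}$$
These conditions are convex and are preserved along the ray, so it suffices to check the generators.

- For $z=q_s$, they follow from (4.1), (4.6) and (4.3), respectively.
- For $z=z_\vartheta$, the first follows from (4.6). The second is an equality, both sides being $-\delta$. The third follows from $|z_\vartheta-\bar c|'\le6\delta$.
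- For $z=z_x$, the first follows from (4.3). By (4.5), $-\langle v,z_x\rangle\ge3\delta$. The other two now follow from $\rho'|\langle\zeta,x\rangle|\le2\delta$ and $|z_x-\bar c|'\le6\delta$.

Put $q=P_{G_\vartheta}p$ and $y=p-q$. They depend continuously on $\vartheta$, since $G_\vartheta$ does so in Hausdorff distance. The characterization of projections and (4.7) give (4.1) and (4.3) for this candidate answer. They also give
$$\alpha\ge\delta\lambda+\rho(y'\cos\vartheta+y''\sin\vartheta),\qquad \beta\ge\delta-\rho'(q'\cos\vartheta+q''\sin\vartheta), \tag{4.8}$$
where $y'=\langle y,e\rangle$, $y''=\langle y,e'\rangle$, $q'=\langle q-c,e\rangle$ and $q''=\langle q,e'\rangle$. Our choice of signs means that $q'+y'\le0\le q''+y''$.

Consider the two closed conditions
$$|y'|+y''\sin\vartheta\ge0,\qquad |q''|-q'\cos\vartheta\ge0. \tag{4.9}$$
The first holds at $\vartheta=0$ and the second at $\vartheta=\pi/2$. If the first fails, then $q''\ge-y''>|y'|\ge q'$, so the second holds. By connectedness, some $\vartheta$ satisfies both.

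Answer with the corresponding $q$, and make the moves with
$$s=\cos\vartheta-\operatorname{sgn}y',\qquad s'=\sin\vartheta+\operatorname{sgn}q''.$$
They increase $\alpha$ by $\rho(|y'|-y'\cos\vartheta)\ge0$ and $\beta$ by $\rho'(|q''|+q''\sin\vartheta)\ge0$. Hence (4.3) persists for the new answer, and (4.8) and (4.9) give (4.2).

**Passing to the next phase.** At the end of the phase, (4.2), (4.3) and (4.5) show that its answers satisfy
$$\max\{\delta\lambda_t,|y_t-\lambda_tv|\}\le12\alpha_t,\qquad \max\{\delta,|q_t-c|'\}\le12\beta_t.$$
For old answers, (4.4) and (4.5) give the same inequalities with $7\cdot20^{-a}$ in place of $12$. At the next level the seminorms are divided by $K$, and $\delta$ by $K^2$. Since $12/K<1/20$, (4.4) is restored.

**The set $Q$.** After the last phase, let $Q$ be the convex hull of $c$ and all the $q_t$. By (4.1) and (4.2), $P_Qp_t=q_t$ for every $t$. Summing the moves over phases gives
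$$\|P_{V_b}c\|\le30\varepsilon\,2^{(b+B)/2}K^{2l_b},\qquad \|P_{U_b}v\|\le3\cdot2^{(b-B)/2}.$$
The singular values belonging to $V_b$ are at least $\theta K^{2l_b}\ge50\cdot2^BK^{2l_b}\varepsilon/R$. So $c=Ax^*$ for some $x^*\in C$ with
$$\|x^*\|^2\le0.36R^2\sum_{b\le B}2^{b-B}<R^2.$$
Also $\|v\|^2\le19$. If $p_t\in A(C)=V$, then $\langle v,p_t\rangle=0$, and (4.2) at level $0$ yields
$$d(p_t,Q)=\|p_t-q_t\|\ge\frac{\beta_t}{\|v\|}\ge\frac{5\varepsilon}{\sqrt{19}}>\varepsilon.\qquad\square$$

**Remark 4.4.** Theorem 3.4 bounds the time at which an $\varepsilon$-solution is first visited. Recognizing it requires the usual test $d(Aw_k,Q)\le\varepsilon$, which plays no part in generating the iterates. The constants are large, and the centers require integration against log-concave measures, so we make no claim about running time. We do not know whether the term $\Lambda\log2\Lambda$ can be removed, or whether Theorem 4.3 holds for randomized methods.
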